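# Over-the-Air Amplitude Distortion Is Nearly Free: Optimal Acceleration Exponents Under Unknown Layer-Wise Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-federated learning (SemiFL), over-the-air amplitude distortion scales the updates of shallow and deep layers by different factors. This paper determines how much such distortion can slow convex learning when the number of layers is fixed. In every round, each of $B$ layers of the gradient is multiplied by a positive gain that is unknown, unbounded and adversarial. No function values are observed. For smooth strongly convex losses with condition number $\kappa$, we give a deterministic algorithm that needs $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ rounds whenever $B=o(\log\kappa/\log\log\kappa)$. The exponent $1/2$ is optimal even over a perfect channel, whereas the earlier guarantees we know of have exponent $1$ already for two layers. For fixed $B$, we also attain the optimal exponent for convex losses with Hölder continuous gradients of every positive order. Smoothness cannot be dropped: for nonsmooth losses, two layers make convergence impossible. The algorithm replaces momentum, which requires gradient magnitudes, by a recursion over shrinking tubes around low-dimensional subspaces.

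## I. Introduction

Over-the-air computation (AirComp) lets a base station (BS) aggregate gradients through the superposition of wireless signals. The aggregate suffers from amplitude distortion and from noise, and transceivers are usually designed to keep their combined mean squared error (MSE) small. Zheng, Tian, Ni, Tian and Zhang [1] challenged this practice. Their SemiFL scheme enlarges the amplitude distortion on purpose while the gradient is large, and removes it near convergence.

### A. Motivations

The gain in [1] is known and acts as a learning rate. A predetermined learning-rate schedule improves the dependence on the condition number from $\kappa$ to about $\kappa^{0.786}$ [2], and no further [3]. Adaptive and random schedules improve this exponent somewhat [4]. The optimal dependence $\sqrt\kappa$ is normally obtained by momentum, which sums past gradients with carefully chosen weights. Uncontrolled gains corrupt those weights. The proposal to relax amplitude accuracy therefore raises a basic question: *Does the fastest possible convergence require any amplitude information?*

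The structure of SemiFL makes this question harder. Shallow layers are updated by the distorted gradient alone, while deep layers mix it with a gradient computed at the BS. The two parts thus have different effective gains. Normalization removes a common gain, but it cannot restore an unknown ratio between layers, so the direction of the full gradient is lost. This leads to a second question: *Can a BS accelerate when it sees only the direction of the gradient within each layer?*

### B. Related Work

Gains in $[1-\gamma,1+\gamma]$ are a special case of relative gradient error $\gamma$. The authors of [5] retained the accelerated rate for $\gamma=O(\kappa^{-1/2})$, and obtained a bound of order $\kappa$ for constant $\gamma$. For smooth convex losses and $\gamma$ bounded away from one, [6] reports $O(1+\sqrt H+\gamma^2H)$ rounds, where $H=LR^2/\varepsilon$. The authors of [7] showed that general relative errors of order $1/\ln\kappa$ already degrade the accelerated rate of linear-span methods. These upper bounds do not improve the exponent at a constant gain mismatch, and they do not apply to unbounded gains.

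For a single layer, optimization from directions is classical. Nesterov's normalized subgradient method [8] needs no magnitudes. Nemirovski [9] obtained acceleration from low-dimensional searches that make gradients orthogonal to stored vectors. We regard the case $B=1$ as essentially known. Layer-wise normalization is widely used in deep learning [10], [11], and [12] analyzed it as steepest descent in a block norm, with unaccelerated rates. We know of no accelerated guarantee from layer-wise directions alone for $B\ge2$.

Besides the orthogonality argument of [9], our proof uses three earlier ideas. The exponent $2/3$ for acceleration with a ball oracle is due to Carmon et al. [13]. Our shrinking tubes are a constrained analogue of Allen-Zhu's recursive regularization [14]. Cutting-plane methods with an inexact inner minimization over other blocks appear in [15], [16]. These methods use gradient magnitudes, and our task is to do without them.

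### C. Contributions and Organization

The contributions are as follows.

- We prove that arbitrary layer-wise amplitude distortion leaves the optimal exponent $1/2$ unchanged for smooth strongly convex losses. This covers the two-part split of SemiFL and allows the number of layers to grow slowly with $\kappa$.
- We determine the optimal exponent for every fixed number of layers and every Hölder order $\nu\in(0,1]$. It equals the distortion-free exponent $2/(1+3\nu)$. For nonsmooth losses with two layers, no algorithm converges.
- We develop an acceleration mechanism that forms no weighted sum of gradients. It finds a subspace that nearly contains an unobserved subgradient, using only approximate minimizers of smaller problems.

Section II gives the system model. Section III states the results and formulates the subproblem to be solved. Section IV presents the algorithms, and Section V concludes. The proofs are in the appendices.

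## II. System Model

### A. SemiFL Framework

The model is $w=(w_1,\dots,w_B)\in\mathbb R^{Q_1}\times\dots\times\mathbb R^{Q_B}=\mathbb R^Q$. We call each block a *layer*, although it may be any group of parameters. The goal is to minimize a global loss $F$, whose partial gradient in layer $i$ is $\nabla_iF$. All norms are Euclidean.

SemiFL has $B=2$. Let $a_t$ be its over-the-air gain, and let $\rho^{\rm L}_t,\rho^{\rm E}_t$ be its federated and split-learning weights. When the gradient estimates in [1] are replaced by their means, the update vector is
$$\big(a_t\nabla_1F,\ (\rho^{\rm L}_ta_t+\rho^{\rm E}_t)\nabla_2F\big).$$
Distinct gains also arise when layers are normalized separately or occupy different subbands. We remove all knowledge of these gains.

### B. Over-the-Air Gradient Aggregation

In each round, the BS broadcasts a model $w$ of its choice and receives $y=(y_1,\dots,y_B)$, where
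$$y_i=a_i\big(\nabla_iF(w)+e_i\big),\qquad a_i>0,\qquad \|e\|\le\alpha\|\nabla F(w)\|. \tag{1}$$
An adversary who knows $F$ and the entire history chooses the gains $a_i$ and the noise $e$ anew in each round. The BS observes nothing else about $F$.

The main case is $\alpha=0$. We allow a small $\alpha>0$ to show that infinitely precise observations are not needed. As in [1], the devices' signals are aligned with one another. We use full-batch gradients and measure cost in communication rounds. Computation at the BS is not counted.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1.** The loss $F$ is convex on $\mathbb R^Q$. It has a minimizer $w^*$ within distance $R$ of the initial model. For some $\nu\in(0,1]$ and all $w,w'$,
$$\|\nabla F(w)-\nabla F(w')\|\le L\|w-w'\|^\nu .$$

**Assumption 2.** Assumption 1 holds with $\nu=1$, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

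**Theorem 1.** *There is an absolute constant $c$ with the following property. Let Assumption 2 hold with $\kappa\ge16$. Let $B\le\ln\kappa/\ln\ln\kappa$ and $\alpha\le\kappa^{-cB}$. For every $\varepsilon\in(0,1)$, a deterministic algorithm that knows $\kappa$ and $R$ returns $w$ with $\|w-w^*\|\le\varepsilon R$ after at most*
$$\sqrt\kappa\,\exp\!\Big(c\sqrt{B\ln\kappa\,\ln\ln\kappa}\Big)\,\big\lceil\log_2(1/\varepsilon)\big\rceil \tag{2}$$
*rounds, for every choice of gains and noise in (1).*

*Proof:* See Appendix F.

**Theorem 2.** *Fix $B\ge1$ and $\nu\in(0,1]$. There is a constant $c=c(B,\nu)$ with the following property. Let Assumption 1 hold, let $H=LR^{1+\nu}/\varepsilon\ge16$, and let $\alpha\le H^{-c}$. A deterministic algorithm that knows $\nu$, $H$ and $R$ returns $w$ with $F(w)-F(w^*)\le\varepsilon$ after at most*
$$H^{2/(1+3\nu)}\exp\!\big(c\sqrt{\ln H\,\ln\ln H}\big) \tag{3}$$
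*rounds, for every choice of gains and noise in (1).*

*Proof:* See Appendix F.

**Remark 1.** Both bounds are independent of $Q$, and both exponents are optimal. In sufficiently high dimension, deterministic methods with exact gradients and function values need $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ and $\Omega(H^{2/(1+3\nu)})$ queries, respectively [17], [18]. A perfect channel is one instance of (1), so these lower bounds apply here.

**Remark 2.** The amplitude part of the MSE is unbounded under (1). Theorem 1 therefore shows that no threshold on it is needed to obtain the optimal exponent, in either the non-stable or the stable region of [1].

The next result shows that smoothness is necessary.

**Theorem 3.** *Let $B=Q=2$, $\alpha=0$ and $\gamma\in(0,1)$. Suppose that the adversary also selects the subgradient used in (1). There are two $3$-Lipschitz convex losses, with minimizers of norm $\sqrt2$, such that every algorithm has expected optimality gap at least $\gamma$ on one of them after any given number of rounds. This holds even if $a_2=1$ and $1/a_1\in[1-\gamma,1+\gamma]$.*

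*Proof:* See Appendix G.

**Remark 3.** With one layer, nonsmooth losses can be minimized from directions at the optimal rate [8]. Theorem 3 shows that this argument has no layer-wise version. With two layers, a received vector need not define a halfspace containing $w^*$.

### B. Problem Formulation

Translate and rescale $w$ and $F$ so that the initial model is $0$ and $L=R=1$. This multiplies gradients by a positive constant, which the gains absorb. Under Assumption 2 we then have $\mu=1/\kappa$.

A *frame* is a product $S=S_1\times\dots\times S_B$ of linear subspaces $S_i\subseteq\mathbb R^{Q_i}$. Its *width* is $\max_i\dim S_i$, and $P_S$ is the orthogonal projection onto it. Define
$$S\vee w=\prod_i\operatorname{span}(S_i,w_i),\qquad \mathcal T(S,r)=\{w:\operatorname{dist}(w_i,S_i)\le r\ \text{for all }i\}.$$
We call $\mathcal T(S,r)$ a *tube*.

All broadcast models will lie in $W=\mathcal T(\{0\},1)$, which contains $w^*$. Put $G=2\sqrt B$. The set $W$ has diameter $G$. Hence $\|\nabla F\|\le G$ on $W$, and $F$ varies by at most $4B$ on $W$.

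A *task* is a triple $(C,S,r)$ such that

1. $C$ is the intersection of $W$ with finitely many tubes of positive radius around frames contained in $S$;
2. $C\subseteq\mathcal T(S,r)$.

The set $C$ is then a compact convex product set containing $0$. The task is to minimize $F$ over $C$. The original problem is the task $(W,\{0\},1)$.

Product constraints are essential here. A quadratic penalty would have to be weighed against the unknown magnitude of $\nabla F$. The optimality conditions on a product set depend only on the layer-wise directions.

## IV. Proposed Algorithms

We first minimize over low-dimensional sets, and use this to solve tasks with thin tubes. We then reduce a task to tasks whose tubes are thinner by a factor of about $n^{3/2}$. Up to logarithmic factors, only $n$ such tasks are needed.

### A. Algorithm for Low-Dimensional Search

Let $\Phi$ be a function on a convex set $K$. A vector $y$ is a *$\zeta$-cut* at $x\in K$ if, for all $x'\in K$,
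$$\langle y,x'-x\rangle\ge0\ \Longrightarrow\ \Phi(x')\ge\Phi(x)-\zeta .$$
This property is invariant under positive scaling of $y$. Below, $m$ and $I$ are positive integers.

**Lemma 1.** *Let $K$ be compact and convex, with dimension at most $m$ and diameter at most $2$. Let $\Phi$ be convex and $G$-Lipschitz on $K$, and let $\zeta\ge2G2^{-I}$. Using fewer than $4mI^2$ $\zeta$-cuts and no function values, one can find $x\in K$ with $\Phi(x)\le\min_K\Phi+4mI\zeta$.*

*Proof:* See Appendix A.

Nesting this procedure over the layers gives a routine that we call Search. Let $\varphi(\eta)=5\max\{\eta,\eta^{\nu/2}\}$ under Assumption 1. Under Assumption 2, use $\varphi(\eta)=2\kappa\eta$ instead. Define
$$\zeta_B=2G2^{-I},\qquad \eta_i=5mI\zeta_i,\qquad \zeta_{i-1}=\varphi(\eta_i)+\zeta_B. \tag{4}$$

**Lemma 2.** *Let $\alpha\le2^{-I}$. Let $K=\prod_iK_i\subseteq W$, where each $K_i$ is nonempty, compact, convex and of dimension at most $m$. In at most $(4mI^2)^B$ rounds, $\mathrm{Search}(K)$ returns $w\in K$ with $F(w)\le\min_KF+\eta_1$.*

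*Proof:* See Appendix B.

### B. Algorithm for Thin Tubes

Fix a recursion depth $k\ge1$ and an integer $n\ge4\sqrt B$. Let $J$ be the least positive integer with $J2^{-\nu J}\le n^{-1/2}$, so that $J=O_\nu(\ln n)$. Set
$$\tau=(n^{-5}4^{-J})^k,\qquad p=\lceil\log_2(32B/\tau)\rceil,\qquad m=k\big(n(J+1)+1\big)+1. \tag{5}$$
Choose $I$ so that
$$\eta_1+4B2^{-I}\le\tau, \tag{6}$$
and assume $\alpha\le2^{-I}$. Finally, let
$$\lambda_0=27B,\qquad \lambda_{\ell+1}=\frac{128B}{\nu}\,n^{-(1+3\nu)/2}\lambda_\ell. \tag{7}$$

We define routines $\mathrm{Solve}_0,\dots,\mathrm{Solve}_k$ and run $\mathrm{Solve}_k(W,\{0\},1)$. Level $\ell$ is called *accurate* if every call $\mathrm{Solve}_\ell(C,S,r)$ in this run returns $w\in C$ with
$$F(w)\le\min_CF+\lambda_\ell r^{1+\nu}. \tag{8}$$

> **Algorithm 1:** $\mathrm{Solve}_0(C,S,r)$
>
> 1. Set $w\leftarrow0$.
> 2. Repeat $p$ times:
>    - Broadcast $w$ and receive $y$.
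>    - Set $w\leftarrow\mathrm{Search}\big(C\cap(S\vee y)\big)$.
> 3. Return $w$.

**Lemma 3.** *Level $0$ is accurate.*

*Proof:* See Appendix C.

### C. Algorithm for Wide Tubes

> **Algorithm 2:** $\mathrm{Solve}_{\ell+1}(C,S,\bar r)$
>
> 1. Set $w\leftarrow0$, $r\leftarrow4\sqrt B\,n^{-3/2}\bar r$, and $r_j\leftarrow2^{-j}r$ for $0\le j\le J$.
> 2. Repeat the following *pass* $p$ times:
>    - Set $U\leftarrow S\vee w$.
>    - Repeat the following *probe* $n$ times:
>      - Set $C'\leftarrow C$.
>      - For $j=0,\dots,J$:
>        - Set $C'\leftarrow C'\cap\mathcal T(U,r_j)$.
>        - Set $w\leftarrow\mathrm{Solve}_\ell(C',U,r_j)$.
>        - Set $U\leftarrow U\vee w$.
> 3. Return $w$.

Within a pass, $U$ contains $S$ and only grows, so every $(C',U,r_j)$ is a task. Each level adds at most $n(J+1)+1$ to the width. Thus every set given to Search has dimension at most $m$ in each layer.

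All radii lie between $(n^{-3/2}2^{-J})^k$ and $1$, and $\lambda_\ell\ge n^{-2k}$. Hence every radius $r$ in the run satisfies
$$r^{1+\nu}\ge\tau,\qquad \lambda_\ell r^{1+\nu}\ge\tau\quad(0\le\ell\le k). \tag{9}$$

The next lemma is the central step. Each probe has an associated subgradient $g$, which the BS never computes. This vector is orthogonal to the old frame and lies almost entirely in the new one.

**Lemma 4.** *Suppose that level $\ell$ is accurate. Consider a probe that changes $(U,w)$ into $(U^+,w^+)$, and put $E=\lambda_\ell r^{1+\nu}$. There are $v\in C$ and $g\in\mathbb R^Q$ such that, with*
$$M=\frac{F(w)-F(v)+4E/\nu}{r},$$
*the following hold:*

1. *$F(v)\le F(w)$ and $F(w^+)\le F(v)+E$.*
2. *$F(v)-F(z)\le-\langle g,z\rangle$ for all $z\in C$.*
3. *$g\perp U$, $\ \|g\|\le M$, and $\operatorname{dist}(g,U^+)\le M/\sqrt n$.*

*Proof:* See Appendix D.

The $n$ subgradients of a pass are therefore nearly orthogonal, whatever their layer-wise magnitudes. This takes the place of momentum.

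**Lemma 5.** *If level $\ell$ is accurate, then so is level $\ell+1$.*

*Proof:* See Appendix E.

### D. Overall Complexity

By Lemmas 3 and 5, $\mathrm{Solve}_k(W,\{0\},1)$ returns a model with optimality gap at most $\lambda_k$. Its number of rounds satisfies
$$T\le p\,\big(pn(J+1)\big)^k\big(1+(4mI^2)^B\big). \tag{10}$$
For $\nu=1$, each level multiplies the cost by roughly $n$ and divides the error by roughly $n^2$. A deeper recursion accumulates more logarithmic factors, while a shallower one needs larger searches. Appendix F balances the two costs.

## V. Conclusion

For a fixed number of layers, unknown amplitude distortion does not change the optimal convergence exponent of smooth or Hölder-smooth convex learning. Without smoothness, an arbitrarily small mismatch between two layers prevents convergence. These results give a precise form to the suggestion in [1] that amplitude accuracy need not be enforced.

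The results concern round complexity. The subpolynomial overhead is large, and the tolerated noise is polynomially small, so we claim no practical speedup or energy saving. It remains open whether the overhead can be made polylogarithmic, and whether the exponent $1/2$ survives when $B$ is of order $\log\kappa$ or larger.

## Appendix A: Proof of Lemma 1

Let $N=2mI$ and run the center-of-gravity method [19] in the affine hull of $K$. Start from $K^1=K$. At the centroid $x^t$ of $K^t$, obtain a cut $y^t$ and set
$$K^{t+1}=K^t\cap\{x:\langle y^t,x-x^t\rangle\le0\}.$$
If $\langle y^t,\cdot\rangle$ is constant on $K$, then $x^t$ is $\zeta$-optimal and we return it.

Otherwise we use Grünbaum's theorem [20]: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Since $(1-1/\mathrm e)^2<1/2$,
$$\operatorname{vol}K^{N+1}<2^{-mI}\operatorname{vol}K .$$
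Let $x^\circ$ minimize $\Phi$. The set $x^\circ+2^{-I}(K-x^\circ)$ has volume at least $2^{-mI}\operatorname{vol}K$, so one of its points $x'$ is removed at some step $t$. Then
$$\Phi(x^t)\le\Phi(x')+\zeta\le\Phi(x^\circ)+2\zeta. \tag{11}$$

We cannot identify this $t$, so we merge the candidates. Given two points, bisect the segment between them $I$ times. At each midpoint $x$, obtain a cut $y$ and discard a half on which $\langle y,\cdot-x\rangle\ge0$.

On the final interval, $\Phi$ varies by at most $2G2^{-I}\le\zeta$. Any point of the segment beyond an endpoint of this interval has value at least that endpoint's value minus $\zeta$, by the cut made at that endpoint. Hence either endpoint is within $2\zeta$ of the minimum over the segment.

Merge $x^1$ with $x^2$, the result with $x^3$, and so on. By (11), the final error is at most $2N\zeta=4mI\zeta$. The number of cuts is $N+(N-1)I<4mI^2$. ∎

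## Appendix B: Proof of Lemma 2

Assumption 1 with $L=1$ gives
$$F(w+d)\le F(w)+\langle\nabla F(w),d\rangle+\|d\|^{1+\nu}. \tag{12}$$
Suppose that $v$ minimizes $F$ over a convex set containing $w$. Then $\langle\nabla F(v),w-v\rangle\ge0$, so convexity gives $F(w+d)\ge F(v)+\langle\nabla F(v),d\rangle$. Together with (12), this yields
$$\langle\nabla F(v)-\nabla F(w),d\rangle\le F(w)-F(v)+\|d\|^{1+\nu}\qquad\text{for all }d\in\mathbb R^Q. \tag{13}$$

We prove the following claim by downward induction on $i$: for any fixed feasible $w_1,\dots,w_{i-1}$, the remaining layers can be optimized to accuracy $\eta_i$ in at most $(4mI^2)^{B-i+1}$ rounds.

For $x\in K_i$, let $\Phi(x)$ be the minimum of $F(w_1,\dots,w_{i-1},x,\cdot)$ over $K_{i+1}\times\dots\times K_B$. This function is convex and $G$-Lipschitz. We show how to obtain a $\zeta_i$-cut for it.

Suppose that a point $w\in K$ with $w_i=x$ is broadcast. Since $\|e\|\le\alpha G$ and $K_i$ has diameter at most $2$, every $x'\in K_i$ satisfies
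$$\langle y_i,x'-x\rangle\ge0\ \Longrightarrow\ \langle\nabla_iF(w),x'-x\rangle\ge-2\alpha G\ge-\zeta_B. \tag{14}$$
For $i=B$, convexity now shows that $y_B$ is a $\zeta_B$-cut.

For $i<B$, use the induction hypothesis to complete $x$ to a point $w$ with $F(w)\le\Phi(x)+\eta_{i+1}$, and broadcast $w$. Let $v$ be an exactly optimal completion of $x$. Fix $x'\in K_i$ and put $h=x'-x$. Convexity and the optimality of $v$ in the later layers give
$$\Phi(x')\ge\Phi(x)+\langle\nabla_iF(v),h\rangle+\tfrac\mu2\|h\|^2,$$
where $\mu=0$ if only Assumption 1 holds. Apply (13) with $d$ equal to $-sh$ in layer $i$ and zero elsewhere, for some $s>0$. We obtain
$$\Phi(x')\ge\Phi(x)+\langle\nabla_iF(w),h\rangle-\Big(\frac{\eta_{i+1}}s+s^\nu\|h\|^{1+\nu}-\frac\mu2\|h\|^2\Big).$$
Take $s=\sqrt{\eta_{i+1}}$ under Assumption 1, or $s=1/(2\kappa)$ under Assumption 2. Since $\|h\|\le2$, the term in parentheses is at most $\varphi(\eta_{i+1})$ in both cases. By (14) and (4), $y_i$ is a $\zeta_i$-cut at $x$.

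Lemma 1 now gives a point $x$ that is $4mI\zeta_i$-optimal for $\Phi$. If $i<B$, complete it once more. This adds an error of $\eta_{i+1}\le\zeta_i$, so the total error is at most $\eta_i$.

To count rounds, let the procedure for layer $B$ end by broadcasting its output. Every completion then already includes the broadcast needed for its cut. The procedure for layer $B$ uses at most $4mI^2$ rounds, and each earlier layer uses at most $4mI^2$ completions. This proves the claim. ∎

## Appendix C: Proof of Lemma 3

Let $v$ minimize $F$ over $C$. Consider an iteration that broadcasts $w$, and put $\Delta=F(w)-F(v)$.

Let $u_i$ be the unit vector along $y_i-P_{S_i}y_i$, or zero if this vector vanishes. Define
$$v_i'=P_{S_i}v_i-\operatorname{dist}(v_i,S_i)\,u_i,\qquad d=v'-v .$$
For every subspace $S_i'\subseteq S_i$ and every $x$,
$$\operatorname{dist}(x,S_i')^2=\operatorname{dist}(P_{S_i}x,S_i')^2+\operatorname{dist}(x,S_i)^2 .$$
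Thus $v'$ satisfies all the tube constraints defining $C$, and $v'\in C\cap(S\vee y)$.

By the Cauchy–Schwarz inequality, $\langle y_i,d_i\rangle\le0$ in each layer. Also, $\|d\|\le2\sqrt B\,r\le G$. Dividing by the gains and summing over the layers gives
$$\langle\nabla F(w),d\rangle\le\|e\|\,\|d\|\le4B\alpha .$$
Apply (12) at $v$, and then (13) with $2d$ in place of $d$:
$$F(v')-F(v)\le\langle\nabla F(w),d\rangle+\frac\Delta2+3\|d\|^{1+\nu}\le\frac\Delta2+12Br^{1+\nu}+4B\alpha .$$

By Lemma 2, (6) and (9), the next gap is at most $\Delta/2+13Br^{1+\nu}$. The initial gap is at most $4B$. After $p$ iterations, the gap is therefore at most $\tau/8+26Br^{1+\nu}\le\lambda_0r^{1+\nu}$. ∎

## Appendix D: Proof of Lemma 4

Write $(C^0,U^0,w^0)=(C,U,w)$, and let $(C^{j+1},U^{j+1},w^{j+1})$ be the values of $(C',U,w)$ after step $j$ of the probe. Let $v$ minimize $F$ over
$$C^{J+1}=C\cap\bigcap_{l=0}^J\mathcal T(U^l,r_l).$$

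Every $w^j$ belongs to this set. It lies in $C$ and in the tubes with $l<j$, because $w^j\in C^j$. It lies in the tubes with $l\ge j$, because $w^j\in U^j\subseteq U^l$. In particular, $F(v)\le F(w)$. Accuracy of the last call gives $F(w^+)\le F(v)+E$. This proves claim 1.

The point $0\in C$ is interior to every tube. The sum rule for subdifferentials [21, Thm. 23.8] therefore gives normal vectors $q^j$ to $\mathcal T(U^j,r_j)$ at $v$ such that $g=-\sum_{j=0}^Jq^j$ satisfies
$$F(z)\ge F(v)+\langle g,z-v\rangle\qquad\text{for all }z\in C. \tag{15}$$
These normals have the form
$$q^j_i=\gamma_{j,i}\,\frac{v_i-P_{U^j_i}v_i}{r_j},$$
where $\gamma_{j,i}\ge0$, and $\gamma_{j,i}=0$ unless $\operatorname{dist}(v_i,U_i^j)=r_j$. Put $\Gamma_j=\sum_i\gamma_{j,i}$. Then
$$q^j\perp U^j,\qquad\|q^j\|\le\Gamma_j,\qquad\langle q^j,v\rangle=\Gamma_jr_j. \tag{16}$$
Hence $g\perp U$ and $\langle g,v\rangle\le0$. Claim 2 follows from (15).

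Next we bound the multipliers. Since $w^j$ lies in every tube, $\langle q^l,v-w^j\rangle\ge0$ for all $l$. For $l=j$, this inner product equals $\Gamma_jr_j$. Taking $z=w^j$ in (15) gives
$$\Gamma_jr_j\le F(w^j)-F(v).$$
For $j\ge1$, the right side is at most $\lambda_\ell r_{j-1}^{1+\nu}$, by (8) and the fact that $v\in C^j$. Therefore
$$\Gamma_0\le\frac{F(w)-F(v)}r,\qquad\Gamma_j\le2^{1+\nu}2^{-\nu j}\frac Er\quad(1\le j\le J). \tag{17}$$
Since
$$\sum_{j\ge1}2^{1+\nu}2^{-\nu j}=\frac2{1-2^{-\nu}}\le\frac4\nu,$$
we obtain $\|g\|\le M$.

Finally, $U^j\subseteq U^J$. The component of $v_i-P_{U_i^j}v_i$ orthogonal to $U_i^J$ is thus $v_i-P_{U_i^J}v_i$, whose norm is at most $r_J$. Using (17) and $2^{-\nu j}2^{j-J}\le2^{-\nu J}$, we get
$$\operatorname{dist}(g,U^+)\le\sum_{j=0}^J\Gamma_j2^{j-J}\le2^{-J}\Gamma_0+4J2^{-\nu J}\frac Er\le J2^{-\nu J}M\le\frac M{\sqrt n}.$$
This proves claim 3. ∎

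## Appendix E: Proof of Lemma 5

Consider one pass of $\mathrm{Solve}_{\ell+1}(C,S,\bar r)$. Let probe $t$ change $(U^t,w^t)$ into $(U^{t+1},w^{t+1})$, for $t=1,\dots,n$. Let $v^t$, $g^t$ and $M_t$ be given by Lemma 4.

Let $w^\circ$ minimize $F$ over $C$, and put
$$\Delta=F(w^1)-F(w^\circ),\qquad z=w^\circ-P_Sw^\circ .$$
Since $C\subseteq\mathcal T(S,\bar r)$, we have $\|z\|\le\sqrt B\,\bar r$.

The spaces $V^t=U^{t+1}\cap(U^t)^\perp$ are mutually orthogonal. By claim 3 of Lemma 4, $g^t$ is orthogonal to $S$. It is also the sum of a vector in $V^t$ of norm at most $M_t$ and a vector of norm at most $M_t/\sqrt n$. Claim 2 then gives
$$F(v^t)-F(w^\circ)\le-\langle g^t,z\rangle\le M_tb_t,\qquad b_t=\|P_{V^t}z\|+\frac{\|z\|}{\sqrt n}.$$
Since $\sum_t\|P_{V^t}z\|^2\le\|z\|^2$, we have $\sum_tb_t\le2\sqrt{nB}\,\bar r$.

By claim 1, $F(w^t)-F(v^t)\le F(w^t)-F(w^{t+1})+E$. Summing over $t$ yields
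$$r\sum_tM_t\le\Delta+nE+\frac{4nE}\nu .$$
The Cauchy–Schwarz inequality and the choice of $r$ now give
$$\min_tM_tb_t\le\Big(\frac1n\sum_t\sqrt{M_tb_t}\Big)^2\le\frac{2\sqrt B\,\bar r}{n^{3/2}}\sum_tM_t\le\frac12\Big(\Delta+nE+\frac{4nE}\nu\Big).$$

Claim 1 also shows that $F(w^{n+1})\le F(v^t)+nE$ for every $t$. Hence
$$F(w^{n+1})-F(w^\circ)\le\frac\Delta2+\frac{7nE}{2\nu}. \tag{18}$$
After $p$ passes, the gap is at most $4B2^{-p}+7nE/\nu$. By (5) and (9), the first term is at most $\lambda_{\ell+1}\bar r^{1+\nu}/8$. For the second term, (7) gives
$$\frac{nE}\nu=\frac{n\lambda_\ell}\nu\big(4\sqrt B\,n^{-3/2}\bar r\big)^{1+\nu}\le\frac{16B}\nu\,n^{-(1+3\nu)/2}\lambda_\ell\bar r^{1+\nu}=\frac{\lambda_{\ell+1}\bar r^{1+\nu}}8 .$$
Adding the two terms proves (8) at level $\ell+1$. ∎

## Appendix F: Proofs of Theorems 1 and 2

For a normalized target gap $\varepsilon'\in(0,1)$ and a depth $k$, choose
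$$n=\Big\lceil\Big(\frac{128B}\nu\,(27B/\varepsilon')^{1/k}\Big)^{2/(1+3\nu)}\Big\rceil. \tag{19}$$
Then $n\ge4\sqrt B$, and (7) gives $\lambda_k\le\varepsilon'$.

*Proof of Theorem 1.* Take $\varepsilon'=1/(8\kappa)$. By strong convexity, the output is within distance $1/2$ of $w^*$. We recenter at the output, halve $R$, and repeat. A total of $\lceil\log_2(1/\varepsilon)\rceil$ runs suffices, so it remains to bound the cost of one run.

Put
$$\Lambda=\ln\kappa,\qquad X=\sqrt{B\Lambda\ln\Lambda},\qquad k=\lceil X/\ln\Lambda\rceil .$$
The hypotheses give $\ln\Lambda\ge1$ and $B\ln\Lambda\le X\le\Lambda$. Hence $k\ln\Lambda\le2X$ and $B\Lambda/k\le X$. By (19), $\ln n\le\Lambda/(2k)+O(\ln\Lambda)$. Therefore
$$k\ln n\le\Lambda/2+O(X),\qquad B\ln n=O(X).$$
All implied constants are absolute. It follows that $J$, $\ln(1/\tau)$ and $p$ are $O(\Lambda)$, and that $\ln m\le\ln n+O(\ln\Lambda)$.

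From (4), $\zeta_{i-1}\le11\kappa mI\zeta_i$, so
$$\eta_1\le(11\kappa mI)^B\,2G2^{-I}.$$
Thus (6) holds for some $I=O(B\Lambda)$. The condition $\alpha\le2^{-I}$ follows from $\alpha\le\kappa^{-cB}$ when $c$ is large enough. By (10),
$$\ln T\le k\ln n+B\ln n+O\big((k+B)\ln\Lambda\big)\le\Lambda/2+O(X).$$
This proves (2). ∎

*Proof of Theorem 2.* Here the implied constants may depend on $B$ and $\nu$. Take
$$\varepsilon'=1/H,\qquad\Lambda=\ln H,\qquad k=\lceil\sqrt{\Lambda/\ln\Lambda}\,\rceil .$$
By (19),
$$\ln n\le\frac{2\Lambda}{(1+3\nu)k}+O(1).$$
Again $J$, $\ln(1/\tau)$ and $p$ are $O(\Lambda)$, and $\ln m\le\ln n+O(\ln\Lambda)$.

From (4), $\eta_{i-1}\le30mI\max\{\eta_i,\eta_i^{\nu/2}\}$. When $\zeta_B\le1$, induction gives
$$\eta_1\le(30mI)^B\,\zeta_B^{(\nu/2)^{B-1}} .$$
Thus (6) holds for some $I=O(\Lambda)$, and $\alpha\le H^{-c}$ implies $\alpha\le2^{-I}$ when $c$ is large enough. By (10),
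$$\ln T\le(k+B)\ln n+O(k\ln\Lambda)\le\frac{2\Lambda}{1+3\nu}+O\big(\sqrt{\Lambda\ln\Lambda}\big).$$
Undoing the normalization proves (3). ∎

## Appendix G: Proof of Theorem 3

We use a ridge of the kind on which coordinate descent is known to stall. For $\theta\in\{-1,1\}$, let
$$F_\theta(w)=|w_1-w_2|+\gamma|w_1-\theta| .$$
This function is convex and $3$-Lipschitz. Its minimum is $0$, attained at $(\theta,\theta)$.

Put $s=1$ if $w_1\ge w_2$, and $s=-1$ otherwise. At every $w$, there is a subgradient $(s+\gamma s',-s)$ with $|s'|\le1$. The adversary selects it and uses the gains $a_1=1/|s+\gamma s'|$ and $a_2=1$. The BS then receives $(s,-s)$, whatever the value of $\theta$.

The output therefore has the same distribution for both losses. Since $F_1(w)+F_{-1}(w)\ge2\gamma$ for all $w$, one of the two expected gaps is at least $\gamma$. ∎

## References

[1] J. Zheng, H. Tian, W. Ni, Y. Tian, and P. Zhang, "Improving convergence for semi-federated learning: An energy-efficient approach by manipulating over-the-air distortion," arXiv:2506.21893, 2025.

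[2] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879, 2023.

[3] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[4] "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130, 2026.

[5] A. Vasin et al., "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv:2503.06628, 2025.

[6] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, "LongTails: Automated research in optimization," arXiv:2611.13872, 2026.

[7] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643, 2026.

[8] Yu. Nesterov, "Minimization methods for nonsmooth convex and quasiconvex functions," *Ekonomika i Mat. Metody*, 1984.

[9] A. Nemirovski, "Orth-method for smooth convex optimization," *Izvestia AN SSSR, Tekhnicheskaya Kibernetika*, 1982.

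[10] A. W. Yu et al., "Block-normalized gradient method: An empirical study for training deep neural network," arXiv:1707.04822, 2017.

[11] Y. You, I. Gitman, and B. Ginsburg, "Large batch training of convolutional networks," arXiv:1708.03888, 2017.

[12] L. Balles, F. Pedregosa, and N. Le Roux, "The geometry of sign gradient descent," arXiv:2002.08056, 2020.

[13] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Proc. NeurIPS*, 2020.

[14] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[15] E. Gladin, M. Alkousa, and A. Gasnikov, "Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other," *Autom. Remote Control*, 2021.

[16] M. Blanchard, J. Zhang, and P. Jaillet, "Memory-constrained algorithms for convex optimization via recursive cutting-planes," in *Proc. NeurIPS*, 2023.

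[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] A. Nemirovski and Yu. Nesterov, "Optimal methods of smooth convex minimization," *USSR Comput. Math. Math. Phys.*, 1985.

[19] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965; D. J. Newman, "Location of the maximum on unimodal surfaces," *J. ACM*, 1965.

[20] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

[21] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
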